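\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\csum}{c_{\mathrm{sum}}}
\newcommand{\cmed}{c_{\mathrm{med}}}
\newcommand{\cstar}{c_{\mathrm{star}}}
\newcommand{\ctree}{c_{\mathrm{tree}}}
\newcommand{\ctour}{c_{\mathrm{tour}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Gluing Through a Hub Is Optimal for\\ Metric Multi-Dimensional Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-dimensional assignment problem asks for the cheapest way to split $k$ point sets of equal size into tuples that take one point from each set. It is the integral form of multi-marginal optimal transport (MMOT). In a metric space, the standard algorithm chooses one set as a hub, matches it optimally to every other set, and glues the matchings. For the sum, star and median costs this gives the approximation ratio $2-2/k$, which is $4/3$ for three sets. The algorithm dates from the early 1990s, and no better ratio or matching hardness result has been known. We prove that, for every $k\geq 3$, no polynomial-time algorithm has a smaller constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We then show, unconditionally, that $2-2/k$ is the exact integrality gap of pairwise MMOT. Finally, we show that the tree and tour costs are hard to approximate within $\Omega(\sqrt k)$. In the proofs, we build instances in which every cheap assignment is essentially carried by a forest, and we bound its cost with a Kantorovich potential adapted to that forest.
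\end{abstract}

\section{Introduction}

Let $(\Omega,d)$ be a finite metric space, and let $P^1,\dots,P^k$ be multisets of $n$ points of $\Omega$ each. An \emph{assignment} is a list $\A$ of $n$ tuples from $\Omega^k$ whose $i$th entries form the multiset $P^i$, for every $i$. Given a cost $c:\Omega^k\to\mathbb{R}^{\geq0}$ built from $d$, the (axial) \emph{$k$-dimensional assignment problem} is to compute
\begin{equation}\label{eq:problem}
\OPT(c)=\min_{\A}\ \sum_{x\in\A}c(x).
\end{equation}
For $k=2$ this is bipartite matching. For $k\geq3$, Bandelt, Crama and Spieksma \cite{BCS} studied four costs: the sum of all pairwise distances in a tuple, and the length of its shortest spanning star, spanning tree, or tour. They analyzed the \emph{hub algorithm}, which glues optimal matchings between one multiset and all the others. Its ratio is $2-2/k$ for the sum and star costs, while its guarantees for the tree and tour costs grow linearly in $k$. See \cite{QS} for the extension to transportation problems.

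The hub algorithm optimizes only $k-1$ of the $\binom k2$ pairwise matchings, so one might expect to do better by treating all the multisets jointly. As far as we know, it has remained open whether this is possible for any $k\geq 3$. The question arises in several settings.

\medskip
\noindent{\bf Example 1:} For $k=3$, the cost of a triangle is its perimeter or the sum of its two shortest sides. Crama and Spieksma \cite{CS} gave a $4/3$-approximation for both in 1992. The perimeter version is NP-hard in the Euclidean plane \cite{SW} and in every normed plane \cite{CKW}, but these results do not tell whether $4/3$ can be lowered.

\medskip
\noindent{\bf Example 2:} In fair clustering, each $P^i$ is a population, and a basic step is to split the data into \emph{fairlets}, which are small clusters that represent the populations equally \cite{CKLV}. With the median objective this is problem \eqref{eq:problem}. It is also the problem of finding a Wasserstein-$1$ barycenter with $n$ atoms of equal mass. B\"ohm, Fazzone, Leonardi and Schwiegelshohn \cite{BFLS} give a $2$-approximation and a hardness factor of $96/95$. We know of no larger hardness factor for any of the costs considered here.

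\medskip
\noindent{\bf Example 3:} If tuples may be used fractionally, problem \eqref{eq:problem} with the sum cost becomes the pairwise MMOT of Mi, Sheikholeslami and Bento \cite{MSB}. Assignments are then the Monge solutions. With three or more marginals they can cost strictly more than the best coupling \cite{Fri}. How much more they can cost determines how useful MMOT is as a relaxation.

\medskip
We prove that the hub algorithm is optimal. For every $k\geq3$, the approximation threshold of the sum, star and median costs is $2-2/k$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The supremum of the ratio in Example 3 is also $2-2/k$, with no assumption. For the tree and tour costs we rule out every ratio that is independent of $k$, although we do not determine their thresholds for $k\geq4$.

Gluing through a hub also appears in \cite{MSB}. That paper shows, with an example from \cite{HRCK}, that compatible couplings cannot in general be glued around a cycle. It then proves a generalized triangle inequality by gluing only along stars and paying for the other pairs with the triangle inequality. We show that, for integral couplings, the price of gluing along a star cannot be avoided. Our instances make it computationally hard to use cycles, and without cycles an assignment gains nothing over the hub.

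We use several other known ideas. The source of hardness is the 2-to-2 Games Theorem \cite{KMS17,DKKMSa,DKKMSb,KMS23}, together with the standard splitting of its constraints into two one-to-one constraints. Random sparsification of constraint systems goes back to Trevisan \cite{Tre}, and the closest use that we know of is by Lee and Manurangsi \cite{LM}. Their union bound over labelings needs the soundness to be polynomially small in the alphabet size. We avoid this requirement by a count in the spirit of sample compression \cite{LW}. Our first gadget is the simplex lattice, which also appears in lower bounds for labeling problems \cite{MV}. The constants $2-2/k$ and $\Theta(\sqrt k)$ are familiar from the theory of projections in normed spaces \cite{Boh,Gru}, which guided our choice of potentials.

Section \ref{sec:def} fixes the notation and Section \ref{sec:results} states the results. Section \ref{sec:simple} proves the lower bound in a simple case that shows where the constant comes from. The full proofs are in the appendices.

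\section{Definitions and setup}\label{sec:def}

\textbf{Tuples and graphs.} The integer $k\geq3$ is fixed, and $[k]=\{1,\dots,k\}$. A tuple is \emph{constant} if all its entries are equal. We write $d_G$ for the shortest-path distance in a graph $G$, which is infinite between different components. A \emph{homomorphism} of graphs sends edges to edges. A vertex or edge lies \emph{above} its image.

\medskip
\noindent\textbf{Costs.} Scaling a cost does not affect approximation ratios, so we normalize as follows.

\begin{definition}[Decomposable costs]\label{def:costs}
For $x\in\Omega^k$, the \emph{sum}, \emph{median} and \emph{star} costs are
\[
\csum(x)=\frac1{k-1}\sum_{i<j}d(x_i,x_j),\qquad
\cmed(x)=\min_{y\in\Omega}\sum_i d(y,x_i),\qquad
\cstar(x)=\min_{j}\sum_i d(x_j,x_i).
\]
The \emph{tree} cost $\ctree(x)$ is the length of a minimum spanning tree on $x_1,\dots,x_k$. The \emph{tour} cost $\ctour(x)$ is half the length of a shortest closed tour through them.
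\end{definition}

These costs satisfy
\begin{equation}\label{eq:order}
\max_{i,j}d(x_i,x_j)\leq\ctour\leq\csum\leq\cmed\leq\cstar
\qquad\text{and}\qquad
\ctour\leq\ctree\leq\cstar .
\end{equation}
Indeed, a uniformly random tour has expected length $2\csum$, and doubling a spanning tree gives a tour. The other inequalities follow from the definitions and the triangle inequality. If the entries of $x$ take exactly two values $y$ and $y'$, then $\ctree(x)=d(y,y')$. If moreover $k-1$ entries are equal, then $\cstar(x)=d(y,y')$.

\begin{definition}[Kantorovich relaxation]
We let $\LP$ be the minimum of $\sum_{x\in\Omega^k}\bm r_x\,\csum(x)$ over all $\bm r\geq0$ whose $i$th marginal is the counting measure of $P^i$, for every $i$.
\end{definition}

Thus $\LP\leq\OPT(\csum)$. The number $\frac{k-1}{n}\LP$ is the pairwise MMOT distance of \cite{MSB}, with exponent one, among the empirical measures of $P^1,\dots,P^k$.

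\medskip
\noindent\textbf{Potentials.} Let $Z=\{z\in\mathbb{R}^k:\sum_i z_i=0\}$, with the norm $\|z\|=\frac12\|z\|_1$. Then
\begin{equation}\label{eq:subset}
\Big|\sum_{i\in I}z_i\Big|\leq\|z\|\qquad\text{for all }z\in Z,\ I\subseteq[k].
\end{equation}
A \emph{potential} is a map $\psi$ with values in $Z$. For a tuple $x$ we put $\inner{\psi}{x}=\sum_i\psi_i(x_i)$, which is zero if $x$ is constant. Every assignment satisfies
\begin{equation}\label{eq:dual}
\sum_{x\in\A}\inner{\psi}{x}=\sum_i\sum_{y\in P^i}\psi_i(y).
\end{equation}

\begin{definition}[Template]\label{def:template}
A \emph{template} consists of a finite simple bipartite graph $T$ with at least one edge, a tuple $x^e\in\{u,v\}^k$ for each edge $e=uv$, and a potential $\phi:V(T)\to Z$. Put
\[
n_i(v)=|\{e:x^e_i=v\}|,\qquad b_i(v)=n_i(v)-\min_j n_j(v).
\]
We call it a \emph{$(\lambda,R,\eta)$-template} if
\begin{itemize}
\item[(T1)] $\|\phi(u)-\phi(v)\|\leq d_T(u,v)+R$ for all $u,v\in V(T)$;
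\item[(T2)] $\sum_{e}\inner{\phi}{x^e}\geq\lambda|E(T)|$;
\item[(T3)] $\sum_{v}\sum_i b_i(v)\leq\eta|E(T)|$.
\end{itemize}
\end{definition}

Since $\sum_v n_i(v)=|E(T)|$, the sum $\sum_v b_i(v)$ does not depend on $i$. Since $\phi(v)\in Z$, condition (T2) can be written as
\begin{equation}\label{eq:gain}
\sum_v\sum_i b_i(v)\phi_i(v)\geq\lambda|E(T)|.
\end{equation}
When a graph has a homomorphism to $T$, we also write $\phi$ and $b_i$ for the pullbacks of these maps. Condition (T1) continues to hold in such a graph, because homomorphisms do not increase distances.

\medskip
\noindent\textbf{Games.} A \emph{game} on the alphabet $[q]$ is a bipartite multigraph without isolated vertices. Its vertices are the left and right \emph{variables}, and its edges are the \emph{constraints}. A constraint $\kappa$ joins a left variable $\alpha_\kappa$ to a right variable $\beta_\kappa$, and carries two partial matchings $\Pi^0_\kappa,\Pi^1_\kappa\subseteq[q]\times[q]$. A labeling of the variables by $[q]$ satisfies $\kappa$ if the labels of $\alpha_\kappa$ and $\beta_\kappa$ form a pair in $\Pi^0_\kappa\cup\Pi^1_\kappa$. The \emph{value} of the game is the largest fraction of constraints that a labeling satisfies.

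\begin{fact}[2-to-2 Games Theorem \cite{KMS17,DKKMSa,DKKMSb,KMS23}]\label{fact:games}
For every $s\in(0,1/2)$ there is a $q$ for which it is NP-hard to distinguish games on $[q]$ of value at least $1-s$ from those of value at most $s$.
\end{fact}

The theorem is often stated for weighted 2-to-1 games. The form above follows because a 2-to-1 projection is a union of two partial matchings, and weights can be replaced by repeated constraints with arbitrarily small error.

\section{Main results}\label{sec:results}

We first recall the upper bound, and then give three lower bounds.

\subsection{Gluing through a hub loses a factor of at most $2-2/k$}

The following is the analysis of \cite{CS,BCS}, stated relative to $\LP$.

\begin{lemma}[Hub algorithm]\label{lem:hub}
An assignment $\A$ with $\sum_{x\in\A}\cstar(x)\leq(2-2/k)\LP$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $W^{i,j}$ be the minimum cost of a perfect matching between $P^i$ and $P^j$. By Birkhoff's theorem no fractional coupling is cheaper, so $\sum_{i<j}W^{i,j}\leq(k-1)\LP$. Hence some $j$ satisfies $\sum_{i\neq j}W^{i,j}\leq\frac2k(k-1)\LP$. Form one tuple from each point of $P^j$ and its partners in these $k-1$ matchings. The stars centered at the points of $P^j$ have total length $\sum_{i\neq j}W^{i,j}$.
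\end{proof}

By \eqref{eq:order}, this assignment is a $(2-2/k)$-approximation for $\csum$, $\cmed$ and $\cstar$.

\subsection{No efficient algorithm improves on the hub}

\begin{theorem}\label{th:main}
Let $k\geq3$ and $\epsilon>0$, and let $c$ be any of the five costs in Definition \ref{def:costs}. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $\OPT(c)$ within a factor of $2-2/k-\epsilon$. In particular, the ratio of the hub algorithm is optimal for the sum, median and star costs.
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
For $k=3$ we have $\ctour=\csum$ and $\ctree=\cstar$. These are the two costs of Example 1, so both have threshold $4/3$.
\end{remark}

\begin{remark}
Our instances contain repeated points. To avoid them, make each copy a separate point and add a small $\delta>0$ to the distance between any two distinct points. This changes the cost of an assignment by at most $kn\delta$.
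\end{remark}

\subsection{Pairwise MMOT has integrality gap $2-2/k$}

The proof of Lemma \ref{lem:hub} uses only the optimal transports between pairs of multisets. The next result shows that, in the worst case, the joint transport does not certify a better ratio.

\begin{theorem}\label{th:gap}
For every $k\geq3$, the supremum of $\OPT(\csum)/\LP$ over all instances with $\LP>0$ equals $2-2/k$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:gap}.
\end{proof}

\subsection{Tree and tour costs admit no ratio independent of $k$}

By \eqref{eq:order} we have $\csum\leq\frac k2\ctour$, so Lemma \ref{lem:hub} gives a ratio of at most $k-1$ for the tree and tour costs. Polynomial growth in $k$ is necessary.

\begin{theorem}\label{th:tree}
Let $k\geq3$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $\OPT(\ctree)$ or $\OPT(\ctour)$ within a factor of $(k-1)/\sqrt{2k}-\epsilon$.
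\end{theorem}

\begin{proof}
See Appendix \ref{app:tree}.
\end{proof}

For these two costs, Theorem \ref{th:tree} is stronger than Theorem \ref{th:main} when $k\geq9$.

\section{Proof of the lower bound for assignments carried by a forest}\label{sec:simple}

We need two lemmas, both of which are used again in the general proof. The first gives a potential that changes by $2-2/k$ across each edge, but has slope at most about $1$ over long distances.

\begin{lemma}[Simplex template]\label{lem:simplex}
For every $\eta>0$ there is a $(2-2/k,\,1,\,\eta)$-template in which each tuple $x^e$ has $k-1$ equal entries.
\end{lemma}

\begin{proof}
Let $L$ be a large integer, and let $\bm e_1,\dots,\bm e_k$ be the standard basis. The vertices of $T$ are the vectors in $\mathbb{Z}_{\geq0}^k$ with coordinate sum $L$ or $L+1$. For each $u$ with sum $L$ and each $i$, there is an edge $e$ from $u$ to $u+\bm e_i$. Its tuple has $x^e_i=u+\bm e_i$, and $x^e_j=u$ for $j\neq i$. Put $\phi_i(u)=2(u_i-\bar u)$, where $\bar u$ is the mean of the coordinates of $u$.

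Any two vertices satisfy $k|\bar u-\bar v|\leq1$. Therefore $\|\phi(u)-\phi(v)\|\leq\|u-v\|_1+1\leq d_T(u,v)+1$, which is (T1). For the edge $e$ above, $\inner{\phi}{x^e}=\phi_i(u+\bm e_i)-\phi_i(u)=2-2/k$, which gives (T2).

If $u$ has sum $L$, then $n_i(u)=k-1$ for all $i$. If $v$ has sum $L+1$, then $n_i(v)$ is $1$ when $v_i>0$ and $0$ otherwise. So $b_i\leq1$ everywhere, and $b_i$ vanishes except at vertices with sum $L+1$ and a zero coordinate. There are at most $k\binom{L+k-1}{k-2}$ such vertices, while $|E(T)|=k\binom{L+k-1}{k-1}$. Hence (T3) holds once $k(k-1)/(L+1)\leq\eta$.
\end{proof}

For $k=3$, the graph $T$ is a triangular piece of the hexagonal lattice. The second lemma shows that, on a forest, only the slope over long distances matters.

\begin{lemma}[Potentials on forests]\label{lem:forest}\leavevmode
\begin{enumerate}
\item[(a)] Let $\tau$ be a tree that contains the entries of a tuple $x$. If a potential $\psi$ satisfies $\|\psi(u)-\psi(v)\|\leq K$ on every edge $uv$ of $\tau$, then $\inner{\psi}{x}\leq K|E(\tau)|$.
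\item[(b)] Let $\phi$ be a potential on a forest $F$ with $\|\phi(u)-\phi(v)\|\leq d_F(u,v)+R$ for all $u,v$, and let $t\geq1$ be an integer. There is a potential $\psi$ with $\|\psi(v)-\phi(v)\|\leq t+R$ at every vertex and $\|\psi(u)-\psi(v)\|\leq1+R/t$ on every edge.
\end{enumerate}
\end{lemma}

\begin{proof}
Root each tree. Let $p(v)$ be the parent of $v$, with $p(v)=v$ at a root.

(a) If $o$ is the root, then $\inner{\psi}{x}=\sum_i(\psi_i(x_i)-\psi_i(o))$. Expand each difference along the path from $x_i$ to $o$. The edge from $v$ to $p(v)$ contributes $\sum_{i\in I}(\psi_i(v)-\psi_i(p(v)))$, where $I$ is the set of indices $i$ with $x_i$ in the subtree of $v$. By \eqref{eq:subset}, this is at most $K$.

(b) Let $\psi(v)=\frac1t\sum_{j=0}^{t-1}\phi(p^j(v))$. Each term of this average is within $t+R$ of $\phi(v)$. Also, $\psi(v)-\psi(p(v))=\frac1t(\phi(v)-\phi(p^t(v)))$ has norm at most $(t+R)/t$.
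\end{proof}

Now let $T$ be the simplex template, and let $G$ be a connected graph with a homomorphism to $T$, with the metric $d_G$. Let each $P^i$ consist of a large \emph{background} multiset, which is the same for all $i$, and of $Nb_i(v)$ \emph{extra} points above each $v\in V(T)$. Put $Q=N|E(T)|$.

If $G=T$, then $N$ copies of every $x^e$, padded with constant tuples, form an assignment of cost $Q$. This assignment uses every cycle of $T$. Suppose instead that $\A$ is carried by a spanning forest $F$ of $G$, in the sense that each $x\in\A$ lies in a subtree of $F$ with at most $\ctour(x)$ edges. Take $\psi$ from Lemma \ref{lem:forest}(b). The background contributes nothing to the right side of \eqref{eq:dual}, because $\psi$ has values in $Z$. There are at most $\eta Q$ extra points, and at each of them $\psi$ is within $t+1$ of $\phi$. So Lemma \ref{lem:forest}(a) and \eqref{eq:gain} give
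\[
\Big(1+\frac1t\Big)\sum_{x\in\A}\ctour(x)\ \geq\ \sum_{x\in\A}\inner{\psi}{x}\ \geq\ \Big(2-\frac2k-(t+1)\eta\Big)Q .
\]
With $t$ large and then $\eta$ small, the cost of $\A$ is at least $(2-2/k-\epsilon)Q$.

The general proof builds $G$ from a game. If the value is high, then $G$ contains most of an $N$-fold covering graph of $T$, and the cheap assignment can be imitated. If the value is low, then every subgraph of $G$ that uses few labels at each location is nearly a forest. An arbitrary assignment may still use many labels at some locations, or tuples of large diameter. We deal with both by cutting off the potential near a small exceptional set and treating tuples according to their cost.

\section{Discussion and future work}

We have determined the approximability of metric $k$-dimensional assignment with the sum, median and star costs for every $k\geq 3$, as well as the integrality gap of pairwise MMOT. The reduction uses a template only through (T1)--(T3), so any family of templates with a larger $\lambda$ would give a stronger bound for the tree and tour costs. For those costs, the best ratio lies between $\Omega(\sqrt k)$ and $O(k)$.

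Our reduction is randomized. To weaken the assumption to $\mathrm{P}\neq\mathrm{NP}$, it would suffice to construct the graphs of Lemma \ref{lem:random} deterministically. Our metrics also come from graphs of large girth, and the proofs say nothing about whether the hub algorithm can be improved in Euclidean space or in $\ell_1$.

\appendix

\section{A useful lemma on random graphs}\label{app:random}

Let $T$ be a simple bipartite graph with at least one edge. We consider graphs $H$ on $V(T)\times[N]$ and $G$ on $V(H)\times[q]$ for which the coordinate projections $\pi:G\to H$ and $H\to T$ are homomorphisms. A \emph{$\theta$-cover} is a set of at least $(1-\theta)N|E(T)|$ edges of $H$ whose members above each edge of $T$ form a matching. A set $S\subseteq V(G)$ is \emph{$C$-bounded} if it has at most $C$ vertices above each vertex of $H$.

\begin{lemma}\label{lem:random}
For every $T$ and $\theta\in(0,1)$ there is an integer $\Delta\geq2$ with the following property. For all integers $C,g_0\geq1$ and all $\zeta>0$ there is an $s\in(0,1/2)$ such that, for every fixed $q$, a randomized polynomial-time algorithm turns any game on $[q]$ into an integer $N$ and simple graphs $H,G$ as above. Both graphs have girth greater than $g_0$, the maximum degree of $H$ is at most $\Delta$, and the following hold.
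\begin{enumerate}
\item[(a)] If the value is at least $1-s$, then with probability at least $0.9$ there are a $\theta$-cover and a map $\sigma:V(H)\to[q]$ such that $(h,\sigma(h))$ and $(h',\sigma(h'))$ are adjacent in $G$ for every edge $hh'$ of the cover.
\item[(b)] If every $\Pi^j_\kappa$ is a perfect matching of $[q]$ to $[q]$, then the edges of $G$ above each edge of $H$ form a matching of size $q$, and with probability at least $0.9$ there is a $\theta$-cover.
\item[(c)] If the value is at most $s$, then with probability at least $0.9$ every $C$-bounded set $S$ has a subset of at most $\zeta N$ vertices whose removal makes $G[S]$ a forest.
\end{enumerate}
\end{lemma}

\subsection{The construction}

Put
\[
r=\lceil(80/\theta)^2\rceil,\quad
\bar d=2r|E(T)|,\quad
\Delta=\lceil80\bar d/\theta\rceil,\quad
\rho=\lceil2C|V(T)|/\zeta\rceil,\quad
\gamma=\frac{\zeta}{4C\Delta^{2\rho+2}} .
\]
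Choose $0<s\leq\theta/40$ so small that
\begin{equation}\label{eq:s}
2^{|V(T)|}\exp(4^C\bar d\,)\,\big(\mathrm{e}\,C^2\bar d\,s/\gamma\big)^{\gamma}\leq\frac1{10}.
\end{equation}
None of these numbers depends on $q$. Given $q$, choose integers $g\geq\max\{g_0,2\rho,C\}$ and then $M\geq r$ with
\begin{equation}\label{eq:gM}
(\mathrm{e}qg/C)^{C/g}\leq2,\qquad 2rg\,\bar d^{\,g}/M\leq\theta/40 .
\end{equation}

Suppose that the game has $m$ constraints, and put $N=mM$. Call the two sides of $T$ left and right. Above each left vertex of $T$, give the $N$ vertices of $H$ left variables as \emph{types}, using each variable $\alpha$ exactly $M\deg\alpha$ times. Do the same on the right.

A \emph{candidate} is a quadruple $(h,h',\kappa,j)$ in which $j\in\{0,1\}$, the vertices $h,h'$ lie above the left and right ends of an edge of $T$, and their types are $\alpha_\kappa,\beta_\kappa$. We view it as an edge $hh'$. Its \emph{lifts} are the edges $(h,\sigma)(h',\sigma')$ with $(\sigma,\sigma')\in\Pi^j_\kappa$, and they form a matching. Its \emph{weight} is
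\[
\frac{r}{M\deg\alpha_\kappa\deg\beta_\kappa}\leq1 .
\]
For a fixed edge of $T$ and a fixed pair $(\kappa,j)$, the candidates have total weight $rM$. Those at a given vertex of type $\alpha_\kappa$ have total weight $r/\deg\alpha_\kappa$, and similarly on the right. It follows that the total weight is $\bar dN$ over all candidates, at most $\bar d$ over the candidates at one vertex, and at most $2r/M$ over the candidates between two given vertices.

For a set $X$ of candidates, let $H_X$ be the multigraph with edge set $X$, and let $G_X$ be the graph formed by all their lifts. Sample $X$ by including each candidate independently, with probability equal to its weight. \emph{Prune} $X$ by deleting every candidate that, in $H_X$, has an end of degree greater than $\Delta$ or lies on a cycle of length at most $g$. Two parallel edges count as a cycle. If $X'$ is what remains, we output $H=H_{X'}$ and $G=G_{X'}$.

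The graph $H$ is simple, with girth greater than $g$ and maximum degree at most $\Delta$. Distinct edges at a vertex of $G$ lie above distinct edges of $H$. So a non-backtracking walk in $G$ projects to a non-backtracking walk in $H$, and
\begin{equation}\label{eq:walk}
\text{every non-backtracking walk in $G$ of length at most $g$ projects to a path in $H$.}
\end{equation}
In particular, $G$ has girth greater than $g$.

\subsection{Proof of (a) and (b)}

For (a), fix a labeling that satisfies at least $(1-s)m$ constraints, and let $\sigma(h)$ be the label of the type of $h$. For each satisfied $\kappa$, select one pair $(\kappa,j)$ such that $\Pi^j_\kappa$ contains the pair of labels. For (b), select $(\kappa,0)$ for every $\kappa$; the assertion about the edges of $G$ is immediate from the construction. Call a candidate \emph{good} if its pair $(\kappa,j)$ is selected. In both cases it suffices to find a $\theta$-cover that consists of good candidates.

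Fix an edge $e$ of $T$. The expected number of good candidates in $X$ above $e$ lies between $(1-s)rN$ and $rN$. Condition on one of them being in $X$. By Markov's inequality, it has an end of degree greater than $\Delta$ with probability at most $2\bar d/\Delta\leq\theta/40$. The expected number of paths of $i$ other candidates between its ends is at most $\bar d^{\,i-1}\cdot2r/M$. By \eqref{eq:gM}, it lies on a cycle of length at most $g$ with probability at most $\theta/40$. So pruning removes at most $\theta rN/20$ good candidates above $e$ in expectation.

Let $Y_h$ be the number of good candidates in $X$ above $e$ at a vertex $h$. It is a sum of independent Bernoulli variables and has mean at most $r$. Hence
\[
\mathbb{E}\max\{Y_h-r,0\}\leq\sqrt{\operatorname{Var}Y_h}\leq\sqrt r .
\]
We can therefore bring all these degrees down to at most $r$ by removing, in expectation, at most $2N\sqrt r\leq\theta rN/40$ more candidates. What remains is a bipartite graph of maximum degree at most $r$, with at least $(1-\theta/10)rN$ edges in expectation. By K\H{o}nig's edge-coloring theorem, its maximum matching $\mathcal M_e$ satisfies $\mathbb{E}|\mathcal M_e|\geq(1-\theta/10)N$.

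The variable $\sum_e(N-|\mathcal M_e|)$ is nonnegative and has mean at most $\theta N|E(T)|/10$. By Markov's inequality, $\bigcup_e\mathcal M_e$ is a $\theta$-cover with probability at least $0.9$. \qed

\subsection{Proof of (c)}

A set $S\subseteq V(G)$ \emph{supports} a candidate if it contains both ends of one of its lifts. For a set $X$ of candidates, let $\mathcal S(X)$ be the family of $C$-bounded sets $S$ such that every component of $G_X[S]$ has more than $g$ vertices. This family can only grow when $X$ grows. We prove three claims.

\medskip
\noindent\textbf{Claim 1.} \emph{The candidates supported by a $C$-bounded set $S$ have total weight at most $C^2s\bar dN$.}

Fix an edge $uv$ of $T$, with $u$ on the left. Label the variables independently as follows. For a left variable, choose a uniform vertex $h$ of that type above $u$, and then a uniform label in $\{\sigma:(h,\sigma)\in S\}$, or any label if this set is empty. Treat the right variables in the same way, using $v$.

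Among the pairs $(h,h')$ above $(u,v)$ with types $(\alpha_\kappa,\beta_\kappa)$, let $f_\kappa$ be the fraction for which $S$ supports $(h,h',\kappa,0)$ or $(h,h',\kappa,1)$. The random labeling satisfies $\kappa$ with probability at least $f_\kappa/C^2$. Since the value is at most $s$, we get $\sum_\kappa f_\kappa\leq C^2sm$. So the supported candidates above $uv$ have weight at most $2rM\sum_\kappa f_\kappa\leq2rC^2sN$. Summing over the edges of $T$ proves the claim.

\medskip
\noindent\textbf{Claim 2.} \emph{For every $X$ we have $|\mathcal S(X)|\leq2^{|V(H)|}\,4^{C|X|}$.}

Given $S\in\mathcal S(X)$, choose a root in each component of $G_X[S]$. There are at most $C|V(H)|/g$ roots, chosen among $q|V(H)|$ vertices. By \eqref{eq:gM}, the number of possible root sets is at most $(\mathrm{e}qg/C)^{C|V(H)|/g}\leq2^{|V(H)|}$.

Explore $G_X[S]$ from the roots in a fixed order. For each vertex reached and each edge of $G_X$ at that vertex, record one bit that says whether the other end is in $S$. A vertex above $h$ has degree at most $\deg_{H_X}(h)$, so at most $2C|X|$ bits are recorded. Pad them with zeros to this length. Given $X$, the roots and the bits determine $S$, which proves the claim.

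\medskip
\noindent\textbf{Claim 3.} \emph{If the conclusion of (c) fails, then there are a set $J\subseteq X$ of size $\nu=\lceil\gamma N\rceil$ and a set $S'\in\mathcal S(X\setminus J)$ that supports every member of $J$.}

Let $S$ be a $C$-bounded set for which the conclusion fails. Starting from $G[S]$, apply the following two operations for as long as possible:
\begin{itemize}
\item delete a vertex of degree at most $1$;
\item delete a path of $\rho$ vertices that all have degree $2$, and mark one of them.
\end{itemize}
Let $F=G[S']$ be what remains. At most $|S|/\rho\leq\zeta N/2$ vertices are marked. Consider a cycle of $G[S]$ that is not contained in $F$. The first operation that touches it must be of the second kind, and the cycle then contains the whole deleted path, including its marked vertex. So removing $S'$ and the marked vertices makes $G[S]$ a forest, and therefore $|S'|>\zeta N/2$. As $F$ has minimum degree at least $2$, it has more than $\zeta N/2$ edges.

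Each edge of $H$ has at most $C$ lifts in $F$, so $S'$ supports more than $\zeta N/(2C)$ edges of $H$. At most $2\Delta^{2\rho+2}$ edges of $H$ lie within distance $2\rho$ of a given edge, where the distance between edges is that between their closest ends. We can thus choose greedily a set $J$ of $\nu$ supported edges of $H$ whose pairwise distances exceed $2\rho$.

Let $F'$ be $F$ with all edges above $J$ deleted. We show that every component of $F'$ contains a cycle. Suppose that some component $K$ is a tree. For each incidence of a deleted edge with a vertex of $K$, attach a new leaf to that vertex, and call the resulting tree $K^+$. The vertices of $K$ have the same degrees in $K^+$ as in $F$, so the leaves of $K^+$ are exactly the new vertices.

Some two leaves of $K^+$ are joined by a path with at most one vertex of degree greater than $2$. This is clear if $K^+$ is a path. Otherwise, root $K^+$, take a deepest vertex of degree greater than $2$, and descend from it through two of its children. Since $F$ has no path of $\rho$ vertices of degree $2$, our path has at most $2\rho-1$ interior vertices. It corresponds to a non-backtracking walk in $F$, of length between $2$ and $2\rho\leq g$, whose first and last edges lie above $J$. By \eqref{eq:walk}, these two edges project to distinct members of $J$ at distance at most $2\rho$. This contradicts the choice of $J$.

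Since $G$ has girth greater than $g$, every component of $F'$ has more than $g$ vertices. Also, $F'$ is a spanning subgraph of $G_{X\setminus J}[S']$. Hence $S'\in\mathcal S(X\setminus J)$, which proves the claim.

\medskip
We now combine the claims. For a fixed set $J$ of $\nu$ candidates, let $w(J)$ be the product of their weights. The event $J\subseteq X$ has probability $w(J)$ and is independent of $X\setminus J$. By Claim 3, the inclusion $\mathcal S(X\setminus J)\subseteq\mathcal S(X)$, and Claim 1, the probability of failure is at most
\[
\sum_{J}w(J)\,\mathbb{E}\big|\{S\in\mathcal S(X\setminus J):S\text{ supports }J\}\big|
\ \leq\ \mathbb{E}\sum_{S\in\mathcal S(X)}\ \sum_{J\text{ supported by }S}w(J)
\ \leq\ \mathbb{E}|\mathcal S(X)|\cdot\frac{(C^2s\bar dN)^\nu}{\nu!}.
\]
By independence, $\mathbb{E}\,4^{C|X|}\leq\exp(4^C\bar dN)$. So Claim 2 gives $\mathbb{E}|\mathcal S(X)|\leq2^{|V(T)|N}\exp(4^C\bar dN)$. Moreover, $\nu!\geq(\nu/\mathrm{e})^\nu$ and $\nu\geq\gamma N$, and \eqref{eq:s} implies $\mathrm{e}C^2\bar ds/\gamma<1$. So the last factor is at most $(\mathrm{e}C^2\bar ds/\gamma)^{\gamma N}$. By \eqref{eq:s}, the probability of failure is at most $10^{-N}$. \qed

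\section{Proof of Theorem \ref{th:main}}\label{app:main}

We describe the reduction for a general family of templates, since it is also used for Theorems \ref{th:gap} and \ref{th:tree}. Let $\lambda,R>0$ be such that $(\lambda,R,\eta)$-templates exist for every $\eta>0$. Fix an accuracy $\xi\in(0,1)$.

\subsection{The instance}\label{app:instance}

We choose constants in the following order.
\begin{enumerate}
\item Put $t=\lceil R/\xi\rceil$, $R'=t+R$, $D_0=\lceil2kR'/\xi\rceil$ and $\eta=\xi/D_0$. Fix a $(\lambda,R,\eta)$-template $T$.
\item Put $\Phi=R'+\max_v\|\phi(v)\|$, $D=D_0+\lceil k\Phi/\xi\rceil$ and $\theta=\xi/D$. Take $\Delta$ from Lemma \ref{lem:random}.
\item Put $g_0=2D$, and choose $C$ and $\zeta$ with
\begin{equation}\label{eq:Czeta}
(2\lambda/C+\zeta)\,\Delta^D\,\Phi\,|E(T)|\leq\xi .
\end{equation}
Take $s$ from Lemma \ref{lem:random}.
\end{enumerate}

Given a game on any fixed alphabet $[q]$, construct $N$, $H$ and $G$ by Lemma \ref{lem:random}, and put $Q=N|E(T)|$. Let $\Omega=V(G)$, with
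\begin{equation}\label{eq:metric}
d(y,y')=\min\big\{d_G(y,y'),\ D_0+d_H(\pi y,\pi y'),\ D\big\}.
\end{equation}
The minimum of the first two terms satisfies the triangle inequality because $d_H(\pi y,\pi y')\leq d_G(y,y')$. Truncation at $D$ preserves this, so $d$ is an integer-valued metric.

The multiset $P^i$ consists of $2|E(T)|$ \emph{background} copies of every point of $\Omega$, and of $b_i(h)$ \emph{extra} copies of $(h,1)$ for every $h\in V(H)$. The $k$ multisets have equal size, and the instance has polynomial size. By (T3) and \eqref{eq:gain},
\begin{equation}\label{eq:extras}
\sum_ib_i(h)\leq|E(T)|\ \text{ for all }h,\qquad
\sum_{h}\sum_ib_i(h)\leq\eta Q,\qquad
\sum_h\sum_ib_i(h)\phi_i(h)\geq\lambda Q .
\end{equation}

\subsection{Completeness}

\begin{lemma}\label{lem:yes}
If the conclusion of Lemma \ref{lem:random}(a) holds, then $\OPT(\ctree)\leq(1+2\xi)Q$. If moreover every $x^e$ has $k-1$ equal entries, then $\OPT(\cstar)\leq(1+2\xi)Q$.
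\end{lemma}

\begin{proof}
Write $y_h=(h,\sigma(h))$. For each edge $e=uv$ of $T$, extend the matching given by the cover to a bijection between the vertices of $H$ above $u$ and those above $v$. For each pair $(h,h')$ in this bijection, take the tuple obtained from $x^e$ by replacing $u$ with $y_h$ and $v$ with $y_{h'}$. This gives $Q$ tuples. We have $d(y_h,y_{h'})=1$ for the pairs in the cover, and $d(y_h,y_{h'})\leq D$ for the at most $\theta Q$ other pairs.

Next, for each $h$ and $i$, take $b_i(h)$ tuples whose $i$th entry is an extra copy of $(h,1)$ and whose other entries are $y_h$. There are at most $\eta Q$ such tuples, and $d((h,1),y_h)\leq D_0$.

All extra copies are now used. If $h$ lies above $v$, then the number of background copies of $y_h$ that we need from $P^i$ is
\begin{equation}\label{eq:balance}
n_i(v)+\sum_{j\neq i}b_j(v)=\min_jn_j(v)+\sum_jb_j(v).
\end{equation}
This number is at most $2|E(T)|$ and does not depend on $i$. So the unused background can be split into constant tuples, which completes an assignment. Every tuple has at most two distinct entries, and the total tree cost is at most $Q+\theta DQ+\eta D_0Q=(1+2\xi)Q$. Under the additional hypothesis every tuple has $k-1$ equal entries, so the star cost is the same.
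\end{proof}

\subsection{Soundness}

\begin{lemma}\label{lem:no}
If the conclusion of Lemma \ref{lem:random}(c) holds, then $\OPT(\ctour)\geq\dfrac{\lambda-2\xi}{1+3\xi}\,Q$.
\end{lemma}

\begin{proof}
Write $c=\ctour$, and let $\A$ be an optimal assignment. We may assume that $\sum_{x\in\A}c(x)\leq\lambda Q$. Every nonconstant tuple has $c(x)\geq1$. Call it \emph{short} if $c(x)<D_0$, \emph{medium} if $D_0\leq c(x)<D$, and \emph{long} if $c(x)\geq D$.

\medskip
\noindent\emph{Trees for the tuples.} Let $x$ be short. By \eqref{eq:order} and \eqref{eq:metric}, the distances between its entries are distances in $G$. An optimal tour therefore gives a closed walk in $G$ through all entries, of length $2c(x)<g_0$. By the girth bound, the edges of this walk form a tree $\tau_x$. A closed walk in a tree traverses each of its edges at least twice, so
\[
|E(\tau_x)|\leq c(x),\qquad |V(\tau_x)|\leq2c(x).
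\]
If $x$ is short or medium, then \eqref{eq:order} and \eqref{eq:metric} also give
\begin{equation}\label{eq:dH}
d_H(\pi x_i,\pi x_j)\leq d(x_i,x_j)\leq c(x).
\end{equation}
For a medium tuple, the same argument in $H$ then gives a tree $\tau'_x\subseteq H$ that contains every $\pi x_i$ and has at most $c(x)$ edges.

\medskip
\noindent\emph{The exceptional set.} Let $S^*$ be the union of the sets $V(\tau_x)$ over the short tuples of $\A$. Then $|S^*|\leq2\lambda Q$. Let $U_1$ be the set of vertices of $H$ that have more than $C$ points of $S^*$ above them, so that $|U_1|\leq2\lambda Q/C$. The set $S^*\setminus\pi^{-1}(U_1)$ is $C$-bounded. By hypothesis, it induces a forest after the removal of at most $\zeta N$ vertices. Let $U$ consist of $U_1$ and the projections of these vertices. Then
\begin{equation}\label{eq:U}
|U|\leq(2\lambda/C+\zeta)Q,
\end{equation}
and $F=G[S^*\setminus\pi^{-1}(U)]$ is a forest.

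\medskip
\noindent\emph{The potential.} Apply Lemma \ref{lem:forest}(b) to $\phi$ on $F$, and extend the resulting potential $\psi$ by setting $\psi=\phi$ outside $F$. Then $\|\psi-\phi\|\leq R'$ and $\|\psi\|\leq\Phi$ at every point of $\Omega$, and $\psi$ changes by at most $1+\xi$ across each edge of $F$. Define
\[
\chi(y)=\min\{1,\ d_H(\pi y,U)/D\},\qquad \Psi(y)=\chi(y)\psi(y),
\]
where $\chi=1$ if $U$ is empty. We claim that
\begin{equation}\label{eq:feasible}
\inner{\Psi}{x}\leq(1+3\xi)\,c(x)\qquad\text{for every }x\in\A .
\end{equation}
Recall that $k\Phi\leq\xi D$. For a short or medium tuple, \eqref{eq:dH} gives $|\chi(x_i)-\chi(x_1)|\leq c(x)/D$, and hence
\begin{equation}\label{eq:cutoff}
\inner{\Psi}{x}\leq\chi(x_1)\inner{\psi}{x}+\xi c(x).
\end{equation}
Both sides of \eqref{eq:feasible} vanish for constant tuples. There are four other cases.
\begin{enumerate}
\item If $x$ is long, then $\inner{\Psi}{x}\leq k\Phi\leq\xi c(x)$.
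\item If $x$ is short and $\tau_x$ meets $\pi^{-1}(U)$, then $\chi(x_i)\leq c(x)/D$ for every $i$. So $\inner{\Psi}{x}\leq k\Phi c(x)/D\leq\xi c(x)$.
\item If $x$ is short and $\tau_x$ avoids $\pi^{-1}(U)$, then $\tau_x\subseteq F$. Lemma \ref{lem:forest}(a) gives $\inner{\psi}{x}\leq(1+\xi)c(x)$, and we conclude by \eqref{eq:cutoff} and $0\leq\chi\leq1$.
\item If $x$ is medium, apply Lemma \ref{lem:forest}(b) to $\phi$ on $\tau'_x$ to get a potential $\psi'$. Both $\psi(x_i)$ and $\psi'(\pi x_i)$ are within $R'$ of $\phi(x_i)$. By Lemma \ref{lem:forest}(a),
\[
\inner{\psi}{x}\leq\inner{\psi'}{\pi x}+2kR'\leq(1+\xi)c(x)+\xi D_0\leq(1+2\xi)c(x).
\]
We again conclude by \eqref{eq:cutoff}.
\end{enumerate}

\noindent\emph{Summing over the assignment.} Since $\Psi$ has values in $Z$, the background cancels in \eqref{eq:dual}, and
\[
\sum_{x\in\A}\inner{\Psi}{x}=\sum_h\sum_ib_i(h)\,\Psi_i(h,1).
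\]
With $\phi$ in place of $\Psi$, the right side is at least $\lambda Q$ by \eqref{eq:extras}. Replacing $\phi$ by $\psi$ changes it by at most $R'\eta Q\leq\xi Q$. Replacing $\psi$ by $\Psi$ affects only the vertices $h$ at distance less than $D$ from $U$. There are at most $|U|\Delta^D$ of them, and each changes the sum by at most $\Phi|E(T)|$. By \eqref{eq:U} and \eqref{eq:Czeta}, this second change is also at most $\xi Q$. Together with \eqref{eq:feasible}, we obtain
\[
(1+3\xi)\sum_{x\in\A}c(x)\geq(\lambda-2\xi)Q. \qedhere
\]
\end{proof}

\subsection{Conclusion}\label{app:conclusion}

Use the templates of Lemma \ref{lem:simplex}, so that $\lambda=2-2/k$ and $R=1$. Let $q$ be given by Fact \ref{fact:games} for the constant $s$ chosen in Section \ref{app:instance}. Each of the five costs $c$ lies between $\ctour$ and $\cstar$. By Lemmas \ref{lem:random}, \ref{lem:yes} and \ref{lem:no}, with probability at least $0.9$ we have
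\[
\OPT(c)\leq(1+2\xi)Q\ \text{ if the value is at least }1-s,\qquad
\OPT(c)\geq\frac{\lambda-2\xi}{1+3\xi}\,Q\ \text{ if the value is at most }s .
\]
For $\xi$ small enough, the ratio of the two bounds exceeds $\lambda-\epsilon$. A $(\lambda-\epsilon)$-approximation would then solve the NP-hard problem of Fact \ref{fact:games} in randomized polynomial time with bounded error. The matching upper bound for $\csum$, $\cmed$ and $\cstar$ is Lemma \ref{lem:hub}. \qed

\section{Proof of Theorem \ref{th:gap}}\label{app:gap}

The upper bound follows from Lemma \ref{lem:hub} and \eqref{eq:order}. For the lower bound, choose the constants of Section \ref{app:instance} with the templates of Lemma \ref{lem:simplex}. Take an integer $q\geq1/s$. Consider the game with one left variable, one right variable, and constraints $\kappa\in[q]$ given by
\[
\Pi^0_\kappa=\Pi^1_\kappa=\{(\sigma,\sigma'):\sigma'\equiv\sigma+\kappa \pmod q\}.
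\]
Its value is $1/q\leq s$. So the conclusions of Lemma \ref{lem:random}(b) and (c) hold together with probability at least $0.8$. Fix such an outcome. By Lemma \ref{lem:no} and \eqref{eq:order},
\[
\OPT(\csum)\geq\frac{2-2/k-2\xi}{1+3\xi}\,Q .
\]

To bound $\LP$, we spread the solution of Lemma \ref{lem:yes} uniformly over the labels. Extend the matchings of the $\theta$-cover to bijections, as in that proof. For each resulting pair $(h,h')$ above an edge $e=uv$, choose a perfect matching between $\{h\}\times[q]$ and $\{h'\}\times[q]$. If $hh'$ is in the cover, choose the one formed by the edges of $G$. For each of its $q$ pairs $(y,y')$, put mass $1/q$ on the tuple obtained from $x^e$ by replacing $u$ with $y$ and $v$ with $y'$. Also, for all $h$, $i$ and $\sigma$, put mass $b_i(h)/q$ on the tuple whose $i$th entry is $(h,1)$ and whose other entries are $(h,\sigma)$.

The $i$th entries of the latter tuples use exactly the extra copies. The background mass needed at $(h,\sigma)$ in the $i$th marginal is $1/q$ times the number in \eqref{eq:balance}, which does not depend on $i$. So we can complete the marginals with constant tuples. Every tuple used has $k-1$ equal entries, and the calculation in Lemma \ref{lem:yes} gives $\LP\leq(1+2\xi)Q$. For small $\xi$ we have $\OPT(\csum)>0$, and hence $\LP>0$ by Lemma \ref{lem:hub}. Letting $\xi\to0$ completes the proof. \qed

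\section{Proof of Theorem \ref{th:tree}}\label{app:tree}

Under the tree cost, a tuple may split its entries between the two ends of an edge in any way and still cost at most $1$. This allows a template with a larger $\lambda$.

\begin{lemma}[Grid template]\label{lem:grid}
For every $\lambda<(k-1)/\sqrt{2k}$ there is an $R>0$ such that $(\lambda,R,\eta)$-templates exist for all $\eta>0$.
\end{lemma}

\begin{proof}
Let $m=2^k$, and index the coordinates of $\mathbb{R}^m$ by the subsets $I\subseteq[k]$. Let $w_i$ be the vector that has coordinate $1$ at the sets containing $i$, and $0$ elsewhere. Let $W$ be the linear span of $w_1,\dots,w_k$. Define the linear map $\phi:\mathbb{R}^m\to Z$ by
\[
\phi_i(u)=\frac{m}{\sqrt{2k}}\Big(u_{\{i\}}-\frac1k\sum_ju_{\{j\}}\Big).
\]

We first show that
\begin{equation}\label{eq:khintchine}
\|\phi(w)\|\leq\|w\|_1\qquad\text{for all }w\in W .
\end{equation}
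Write $w=\sum_iz_iw_i$ with $z\in\mathbb{R}^k$, and let $\varepsilon_1,\dots,\varepsilon_k$ be independent uniform signs. Khintchine's inequality with Szarek's constant \cite{Sza} states that $\mathbb{E}|\sum_i\varepsilon_iz_i|\geq\|z\|_2/\sqrt2$. Adding a constant to a symmetric random variable does not decrease its expected absolute value, so
\[
\|w\|_1=\sum_{I\subseteq[k]}\Big|\sum_{i\in I}z_i\Big|=\frac m2\,\mathbb{E}\Big|\sum_iz_i+\sum_i\varepsilon_iz_i\Big|\geq\frac{m}{2\sqrt2}\|z\|_2 .
\]
On the other hand, $w_{\{i\}}=z_i$, and subtracting the mean does not increase the Euclidean norm. By the Cauchy--Schwarz inequality, $\|\phi(w)\|\leq\frac12\cdot\frac m{\sqrt{2k}}\cdot\sqrt k\,\|z\|_2=\frac m{2\sqrt2}\|z\|_2$. This proves \eqref{eq:khintchine}.

\medskip
\noindent\emph{The template.} Choose an integer $a\geq1$ with $(1+1/a)^{m}\lambda\leq(k-1)/\sqrt{2k}$. For a large integer $L$, let
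\[
B=\Big\{y+\sum_iz_iw_i:\ y\in\{0,\dots,a-1\}^m,\ z\in\{0,\dots,L-1\}^k\Big\}\subseteq\mathbb{Z}^m .
\]
For each $i$, fix a shortest grid path $\Gamma_i$ from $0$ to $w_i$. Its translates $p+\Gamma_i$, for $p\in B$, are the \emph{$i$-paths}. For a given $i$ they are edge-disjoint, because $\Gamma_i$ has at most one step in each direction. Let $T$ be the union of the $i$-paths over all $i$. It is a subgraph of the grid, and so is simple and bipartite. Orient its edges in the increasing direction. Let $x^e_i$ be the head of $e$ if $e$ lies on an $i$-path, and the tail of $e$ otherwise.

\medskip
\noindent\emph{Condition (T1).} The difference of two vertices of $T$ has the form $u-v=y+w$, with $\|y\|_\infty\leq a$ and $w\in W$. By \eqref{eq:khintchine},
\[
\|\phi(u)-\phi(v)\|\leq\|w\|_1+\|\phi(y)\|\leq\|u-v\|_1+\|y\|_1+\|\phi(y)\|\leq d_T(u,v)+R,
\]
where $R=\max_{\|y\|_\infty\leq a}(\|y\|_1+\|\phi(y)\|)$ does not depend on $L$.

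\medskip
\noindent\emph{Condition (T2).} If $e$ has tail $u$, then $\inner{\phi}{x^e}=\sum_i(\phi_i(x^e_i)-\phi_i(u))$. When we sum over $e$, the $i$th terms telescope along the $i$-paths, so
\[
\sum_e\inner{\phi}{x^e}=|B|\sum_i\phi_i(w_i)=m|B|\,\frac{k-1}{\sqrt{2k}} .
\]
If a set is a union of translates of $\{0,\dots,a-1\}^m$, then each of its maximal runs in a coordinate direction has at least $a$ points. Thickening it by one step in that direction multiplies its size by at most $1+1/a$, and gives another such union. Hence $|B+\{0,1\}^m|\leq(1+1/a)^m|B|$. The tail of every edge lies in $B+\{0,1\}^m$, so $|E(T)|\leq m(1+1/a)^m|B|$. Now (T2) follows from the choice of $a$.

\medskip
\noindent\emph{Condition (T3).} The edges with $x^e_i=v$ are those that enter $v$ on an $i$-path and those that leave $v$ and are not on an $i$-path. The $i$-paths start at the points of $B$ and end at the points of $B+w_i$. Therefore
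\[
n_i(v)=\operatorname{outdeg}(v)+\mathbf 1_{B+w_i}(v)-\mathbf 1_B(v).
\]
So $b_i\leq1$ everywhere, and $b_i$ vanishes outside $\bigcup_j\big((B+w_j)\,\triangle\,B\big)$. Every maximal arithmetic progression in $B$ with difference $w_j$ has at least $L$ terms, so $|(B+w_j)\,\triangle\,B|\leq2|B|/L$. Since $|E(T)|\geq|B|$, we get $\sum_v\sum_ib_i(v)\leq2k^2|E(T)|/L$. Thus (T3) holds for $L\geq2k^2/\eta$.
\end{proof}

To prove Theorem \ref{th:tree}, run the reduction of Appendix \ref{app:main} with these templates, for a positive $\lambda$ within $\epsilon/2$ of $(k-1)/\sqrt{2k}$. Lemma \ref{lem:yes} bounds $\OPT(\ctree)$ from above, Lemma \ref{lem:no} bounds $\OPT(\ctour)$ from below, and $\ctour\leq\ctree$. The argument of Section \ref{app:conclusion} therefore rules out the ratio $\lambda-\epsilon/2$ for both costs. \qed

\end{document}
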